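# The Numerical Index Determines the Order of the Solvability Threshold for Systems of Variational Inclusions with $H(\cdot,\cdot)$-Accretive Operators in $q$-Uniformly Smooth Spaces

Claude

*Autonomous unpublished manuscript*

We examine how far the solvability condition of Junlouchai and Plubtieng for systems of set-valued variational inclusions can be relaxed. Let $X$ be a real $q$-uniformly smooth Banach space of dimension at least two. Under their standing assumptions, and with Lipschitz constants normalized, let the kernels $H_i(A_i,B_i)$ be $(1-\varepsilon)$-strongly accretive and let the single-valued terms be $\gamma$-strongly accretive with respect to them. We prove that the threshold in $\varepsilon$ for the solvability of all sufficiently weakly coupled systems is $\gamma(\gamma+n(X))$ up to absolute constants, where $n(X)$ is the numerical index. The upper estimate comes from affine systems without solutions, which we construct in every such space. If $n(X)=0$, the threshold lies between $\gamma^2/2$ and $1-\sqrt{1-\gamma^2}$, whereas in real $L_p$ with $1<p<\infty$, $p\ne2$, it is of order $\gamma$. For suitable parameters and weak coupling, their algorithm converges linearly when $\varepsilon$ is at most an absolute fraction of the threshold.

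## 1. Introduction

Resolvent methods for variational inclusions often replace the identity by a strongly accretive kernel. In 2004, Fang and Huang [1] developed this approach for $H$-accretive operators in Banach spaces. In 2008 and 2009, Zou and Huang [2, 3] treated kernels of the form $H(A,B)$. In 2012, Junlouchai and Plubtieng [4] considered finite systems coupled through set-valued contractions. In these works the single-valued term is assumed to be strongly accretive with respect to the kernel, and need not be accretive itself. Hypotheses of this kind also appear in Gupta et al. [5] and, in Hilbert spaces, in Le et al. [6].

After normalization, the data of [4] are described by the accretivity constant $1-\varepsilon$ of the kernel, the relative accretivity constant $\gamma$, and a coupling constant $\kappa$. Condition (3.10) of [4] becomes

$$(1-q\lambda\gamma+c_q\lambda^q)^{1/q}+\lambda\kappa<1-\varepsilon, \tag{1.1}$$

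where $c_q$ is the constant in Xu's inequality [7]. For the best $\lambda$ and small $\kappa$, this reads

$$(1-\varepsilon)^q>1-(q-1)c_q^{-1/(q-1)}\gamma^{q/(q-1)}. \tag{1.2}$$

The admissible $\varepsilon$ is thus of order $\gamma^{q/(q-1)}$, and it shrinks as the space becomes less smooth.

For linear data the question concerns products of accretive operators. In 1968, Gustafson [8] gave a criterion for such a product to be accretive in terms of $\inf_{c>0}\|I-ch\|$, where $h$ is one of the factors. Its Hilbert space counterpart is Krein's angle inequality [9]. More recently, Bullo et al. [10] obtained forward-step estimates for general norms in finite dimension. The numerical index $n(X)$ was introduced by Lumer (see [11]), and Martín et al. [12] proved that it is positive for real $L_p$, $p\ne2$. We know of no earlier connection between this index and the range of validity of (1.1).

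In this paper, we study the supremum $E_X(\gamma)$ of those $\varepsilon$ for which all sufficiently weakly coupled systems satisfying the assumptions of [4] are solvable. For every real $q$-uniformly smooth $X$ with $\dim X\ge2$, we prove that

$$\tfrac13\gamma(\gamma+n(X))\le E_X(\gamma)\le C\gamma(\gamma+n(X)),\qquad 0<\gamma<1, \tag{1.3}$$

with an absolute constant $C$. Hence the true exponent is $2$ if $n(X)=0$ and $1$ otherwise, whatever $q$ and $c_q$ are. In Hilbert spaces (1.2) is exact, and among the real $L_p$ spaces they alone have the worse exponent. We also identify the leading constants when $\gamma$ and $n(X)$ are small and one of them dominates. Finally, we prove linear convergence of the algorithm of [4], with suitable parameters, when $\varepsilon\le10^{-6}\gamma(\gamma+n(X))$ and $\kappa\le10^{-4}\gamma^2$.

## 2. Preliminaries

Throughout, $X$ is a real $q$-uniformly smooth Banach space with $1<q\le2$ and $\dim X\ge2$. In particular, $X$ is reflexive and smooth. For a unit vector $x$, let $x^*$ be its unique norming functional, which is the derivative of the norm at $x$. The generalized duality mapping is given by $J_q(tx)=t^{q-1}x^*$ for $t\ge0$. We write $\mathcal L(X)$ for the bounded linear operators and $d_H$ for the Hausdorff distance. The space $X^N$ carries the maximum norm.

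**Definition 2.1.** A mapping $T:X\to X$ is $\mu$-strongly accretive, $\mu>0$, if $\langle Tx-Ty,J_q(x-y)\rangle\ge\mu\|x-y\|^q$ for all $x,y$. A set-valued mapping $M$ is accretive if $\langle u-w,J_q(x-y)\rangle\ge0$ whenever $u\in Mx$ and $w\in My$.

**Definition 2.2.** For $T\in\mathcal L(X)$, put

$$V(T)=\{\langle Tx,x^*\rangle:\|x\|=1\},\qquad v(T)=\sup\{|s|:s\in V(T)\}.$$

The numerical index of $X$ is $n(X)=\inf\{v(T):\|T\|=1\}\in[0,1]$.

We shall use the Lumer–Phillips estimate (see [13]) and Taylor's formula: for $t\ge0$,

$$\|e^{-tT}\|\le e^{-t\inf V(T)},\qquad e^{tT}=I+tT+\int_0^t(t-s)T^2e^{sT}\,ds. \tag{2.1}$$

In particular, $\|e^{tT}\|\le e^{|t|v(T)}$ for all real $t$.

**Lemma 2.3** (see [14]). *A set-valued contraction of a Banach space with nonempty closed values has a fixed point.*

**Lemma 2.4** (see [15, Theorem 1.1 and Proposition 2.6]). *Let $T$ be a nonexpansive mapping of a Banach space with a fixed point $z$. Let $x_{k+1}=\frac12(x_k+Tx_k+\xi_{k+1})$, where $Z=\sum_k\|\xi_k\|<\infty$. Put $b_0=1$ and $b_k=\min\{1,2/\sqrt{\pi k}\}$. Then*

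$$\|x_k-Tx_k\|\le\Big(2\|x_0-z\|+\frac Z2\Big)b_k+\sum_{j=1}^k\|\xi_j\|b_{k-j}+2\|\xi_{k+1}\|. \tag{2.2}$$

The next lemma is the usual method of continuity.

**Lemma 2.5.** *Let $M$ be accretive, and let $G_0,G_1$ be Lipschitz and $\mu$-strongly accretive. If $G_0+M$ is onto, then $G_1+M$ is onto and has a single-valued $1/\mu$-Lipschitz inverse.*

*Proof.* Each $G_t=(1-t)G_0+tG_1$, $0\le t\le1$, is $\mu$-strongly accretive. Hence $(G_t+M)^{-1}$ is single-valued and $1/\mu$-Lipschitz on its domain. Suppose that $G_t+M$ is onto and $|s-t|\operatorname{Lip}(G_1-G_0)<\mu$. For $w\in X$, the mapping $x\mapsto(G_t+M)^{-1}(w-(s-t)(G_1-G_0)x)$ is a contraction, and its fixed point satisfies $w\in G_sx+Mx$. Finitely many such steps lead from $0$ to $1$. □

Differentiation was used to compare Lipschitz and linear numerical ranges by Wang et al. [16]. We need the following version of that idea.

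**Lemma 2.6.** *Let $T:X\to X$ be $1$-Lipschitz and $\mu$-strongly accretive, and let $x,y\in X$. There is $D\in\mathcal L(X)$ with $\|D\|\le1$, $\inf V(D)\ge\mu$, and $D(x-y)=Tx-Ty$.*

*Proof.* Let $F$ be a finite-dimensional subspace containing $x,y$, and let $k\ge1$. Convolve $T|_F$ with a smooth probability density on $F$ supported in the ball of radius $1/k$. The result $T_{F,k}:F\to X$ is smooth and lies within $1/k$ of $T|_F$. It satisfies the same Lipschitz and accretivity inequalities on $F$. Thus $D_{F,k}=\int_0^1T_{F,k}'(y+t(x-y))\,dt$ satisfies

$$\|D_{F,k}z\|\le\|z\|,\qquad\langle D_{F,k}z,J_qz\rangle\ge\mu\|z\|^q\qquad(z\in F),$$

and $\|D_{F,k}(x-y)-(Tx-Ty)\|\le2/k$. Fix an ultrafilter refining the order filter on the pairs $(F,k)$. By reflexivity, the weak limit $Dz$ of $D_{F,k}z$ exists for every $z\in X$, and $D$ has the required properties. □

The following estimate involves no smoothness constant.

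**Lemma 2.7.** *If $D\in\mathcal L(X)$, $\|D\|\le1$, and $\inf V(D)\ge\delta$ with $0<\delta<1$, then*

$$\|I-\delta D\|\le\sqrt{2(1-\delta)}. \tag{2.3}$$

*Proof.* Write $\delta=\cos\theta$ with $0<\theta<\pi/2$. For $\varphi$ in the unit ball of $\mathcal L(X)^*$, put $g_j=\varphi(D^j)$ and

$$\Phi(\varphi)=g_0^2-2\delta g_0g_1+g_1^2=(g_0-\delta g_1)^2+g_1^2\sin^2\theta.$$

By weak* compactness, $\Phi$ attains a maximum, which we write as $R^2\sin^2\theta$ with $R>0$. Then $\|I-\delta D\|\le R\sin\theta$.

For a maximizer $\varphi$ we can write $g_0=R\cos\chi$ and $g_1=R\cos(\chi+\theta)$. Changing the sign of $\varphi$ if necessary, assume that $0<\chi\le\pi$. Suppose that $\chi<\pi-\theta$. Then

$$\delta g_0-g_1=R\sin\theta\sin\chi>0,\qquad g_0-\delta g_1=R\sin\theta\sin(\chi+\theta)>0.$$

Put $Q=g_0-2\delta g_1+g_2$. By (2.1), the functionals $\varphi_t(T)=\varphi(e^{t(\delta I-D)}T)$, $t\ge0$, lie in the unit ball. Therefore

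$$0\ge\frac{d}{dt}\Phi(\varphi_t)\Big|_{t=0}=2(\delta g_0-g_1)Q,$$

so $Q\le0$. The functional $\tilde\varphi(T)=\varphi(DT)$ also lies in the unit ball, and hence

$$0\ge\Phi(\tilde\varphi)-\Phi(\varphi)=Q^2-2Q(g_0-\delta g_1)\ge Q^2.$$

Thus $Q=0$, which gives $g_2=R\cos(\chi+2\theta)$. So $\tilde\varphi$ is a maximizer with angle $\chi+\theta$.

After finitely many repetitions we reach a maximizer with $\pi-\theta\le\chi\le\pi$. One of $\chi$ and $\chi+\theta$ is then within $\theta/2$ of $\pi$. Since $|g_0|,|g_1|\le1$, we obtain $R\cos(\theta/2)\le1$. Hence $R\sin\theta\le2\sin(\theta/2)=\sqrt{2(1-\delta)}$. □

For $0<\varepsilon<1$, define

$$\omega_X(\varepsilon)=\min\Big\{\sqrt{2\varepsilon},\ \frac{\varepsilon}{(2-\varepsilon)n(X)}\Big\}, \tag{2.4}$$

where the second term is infinite if $n(X)=0$. Put $c=1-\varepsilon$ if the first term is the minimum, and $c=2/(2-\varepsilon)$ otherwise. In both cases $0<c\le1+\varepsilon$.

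**Lemma 2.8.** *If $h:X\to X$ is $1$-Lipschitz and $(1-\varepsilon)$-strongly accretive, then $I-ch$ is $\omega_X(\varepsilon)$-Lipschitz.*

*Proof.* By Lemma 2.6 we may assume that $h$ is linear. The first case is Lemma 2.7. In the second, $V(h)\subset[1-\varepsilon,1]$ gives $n(X)\|I-ch\|\le v(I-ch)\le\varepsilon/(2-\varepsilon)$. □

Our last lemma is an asymptotic form of Sinclair's theorem on Hermitian operators [17]. The use of Bernstein's inequality follows Browder [18].

**Lemma 2.9.** *Let $X_k$ be spaces as above, with $q$ allowed to depend on $k$. Let $W_k\in\mathcal L(X_k)$ satisfy $\|W_k\|=1$ and $v(W_k)\to0$. Then*

(i) *$\limsup\|aI+bW_k\|\le\sqrt{a^2+b^2}$ for real $a,b$;*

(ii) *$\liminf\big(\inf V(e^{\phi W_k})\big)\ge\cos\phi$ for $0\le\phi\le\pi$;*

(iii) *$\limsup\big(\inf V(F(W_k))\big)\le\operatorname{Re}F(\mathrm i)$ for every entire function $F$ with real coefficients.*

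*Proof.* We may pass to subsequences freely. Let $\varphi_k\in\mathcal L(X_k)^*$ have norm at most one, and assume that $\varphi_k(W_k^j)$ converges for every $j$. Then $f(t)=\lim\varphi_k(e^{tW_k})$ extends to an entire function with $|f^{(j)}(0)|\le1$ for all $j$. It has exponential type at most one, and it is real and bounded by one on $\mathbb R$. By the Duffin–Schaeffer inequality [19], every such function satisfies

$$f(t)^2+f'(t)^2\le1\qquad(t\in\mathbb R). \tag{2.5}$$

Choosing $\varphi_k$ to norm $aI+bW_k$ proves (i). For (ii), take $\varphi_k(T)=\langle Tx_k,x_k^*\rangle$ with arbitrary unit vectors $x_k$. Then $f(0)=1$, and $\arccos f$ is $1$-Lipschitz by (2.5). Hence $f(\phi)\ge\cos\phi$.

For (iii), choose $\varphi_k(W_k)=1$, so that $f'(0)=1$. The left side of (2.5) is maximal at zero. Its value and first two derivatives there give $f(0)=f''(0)=0$ and $f'''(0)\le-1$, so $f'''(0)=-1$. The function $-f''(t)=\lim\varphi_k(-W_k^2e^{tW_k})$ is of the same kind and again has derivative one at zero. By induction, $f=\sin$.

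It follows that $\varphi_k(G(W_k))\to\operatorname{Im}G(\mathrm i)$ for every entire $G$ with real coefficients. Take $G(z)=e^{tz-F(z)}$ with $t=\pi/2+\operatorname{Im}F(\mathrm i)$. By (2.1),

$$e^{-\operatorname{Re}F(\mathrm i)}\le\liminf e^{|t|v(W_k)}e^{-\inf V(F(W_k))},$$

which proves (iii). □

## 3. Main Result

For $i=1,\dots,N$, let $S_i,H_i:X\times X\to X$ and $A_i,B_i:X\to X$ be single-valued, and let $M_i,U_i$ be set-valued. Write $i'=N+1-i$ and $h_i(x)=H_i(A_ix,B_ix)$. The problem of [4] asks for $a^i\in X$ and $u^i\in U_i(a^{i'})$ with

$$0\in S_i(a^i,u^i)+M_i(a^i),\qquad i=1,\dots,N. \tag{3.1}$$

Its standing assumptions are the following, for all $x,y,u\in X$ and with positive constants $\alpha_i,\beta_i,r_i,t_i,l_i,m_i,s_i$.

(A1) The mapping $H_i(A_i\,\cdot\,,u)$ is $\alpha_i$-strongly accretive, $\langle H_i(u,B_ix)-H_i(u,B_iy),J_q(x-y)\rangle\ge-\beta_i\|x-y\|^q$, and $\alpha_i>\beta_i$.

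(A2) $M_i$ is $H_i(\cdot,\cdot)$-accretive: it is accretive and $h_i+\lambda M_i$ is onto for every $\lambda>0$.

(A3) $U_i$ has nonempty closed values and $d_H(U_ix,U_iy)\le L_i\|x-y\|$ with $L_i<1$.

(A4) $H_i(A_i\,\cdot\,,u)$ is $r_i$-Lipschitz and $H_i(u,B_i\,\cdot\,)$ is $t_i$-Lipschitz.

(A5) $S_i(\cdot,u)$ is $l_i$-Lipschitz and $S_i(x,\cdot)$ is $m_i$-Lipschitz.

(A6) $\langle S_i(x,u)-S_i(y,u),J_q(h_ix-h_iy)\rangle\ge s_i\|x-y\|^q$.

Lipschitz continuity has its usual meaning, with exponent one, as in the proofs of [4].

**Definition 3.1.** Let $\varepsilon,\gamma\in(0,1)$ and $\kappa>0$. A system satisfying (A1)–(A6) has *type* $(\varepsilon,\gamma,\kappa)$ if, for every $i$,

$$\frac{\alpha_i-\beta_i}{r_i+t_i}\ge1-\varepsilon,\qquad\frac{s_i}{l_i(r_i+t_i)^{q-1}}\ge\gamma,\qquad\frac{m_i}{l_i}\le\kappa. \tag{3.2}$$

The *solvability threshold* $E_X(\gamma)$ is the supremum of those $\varepsilon\in(0,1)$ for which there is $\kappa>0$ such that every system in $X$ of type $(\varepsilon,\gamma,\kappa)$ has a solution.

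**Algorithm 3.2** (see [4]). Starting from $a_0^i\in X$ and $u_0^i\in U_i(a_0^{i'})$, put

$$a_{k+1}^i=\sigma_ka_k^i+(1-\sigma_k)(h_i+\lambda_iM_i)^{-1}\big(h_ia_k^i-\lambda_iS_i(a_k^i,u_k^i)\big),$$

and choose $u_{k+1}^i\in U_i(a_{k+1}^{i'})$ with

$$\|u_{k+1}^i-u_k^i\|\le\Big(1+\frac1{k+1}\Big)d_H\big(U_i(a_{k+1}^{i'}),U_i(a_k^{i'})\big).$$

Divide $H_i$ by $r_i+t_i$, divide $S_i$ and $M_i$ by $l_i$, and multiply $\lambda_i$ by $l_i/(r_i+t_i)$. This changes neither the solutions nor the iterates. In the next two proofs we may therefore assume that $h_i$ is $1$-Lipschitz and $(1-\varepsilon)$-strongly accretive, and that (A5) and (A6) hold with $l_i=1$, $m_i=\kappa$, $s_i=\gamma$.

We begin with existence. The first step of the proof is a nonlinear version of Gustafson's criterion [8].

**Theorem 3.3.** *Every system of type $(\varepsilon,\gamma,\kappa)$ has a solution if*

$$\omega_X(\varepsilon)+(1+\varepsilon)\kappa\le\gamma. \tag{3.3}$$

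*Proof.* Put $\omega=\omega_X(\varepsilon)$. Fix $i$ and $u$, and write $h=h_i$ and $S=S_i(\cdot,u)$. Let $x\ne y$, and let $f$ be the norm-one functional norming $x-y$. By Lemma 2.5 with $G_0=I$ and $M=0$, the mapping $h$ is onto. Choose $z$ with $c(hz-hy)=x-y$. Then Lemma 2.8 gives

$$\|z-x\|=\|(I-ch)z-(I-ch)y\|\le\omega\|z-y\|.$$

Since $f$ also norms $hz-hy$ and $\|hz-hy\|\le\|z-y\|$, (A6) yields $\langle Sz-Sy,f\rangle\ge\gamma\|z-y\|$. Hence

$$\langle Sx-Sy,f\rangle\ge(\gamma-\omega)\|z-y\|\ge\frac{\gamma-\omega}{c}\|x-y\|.$$

Thus every $S_i(\cdot,u)$ is $\mu$-strongly accretive, where

$$\mu=\frac{\gamma-\omega}{1+\varepsilon}\ge\kappa. \tag{3.4}$$

By (A2) and Lemma 2.5, $P_i(u)=(S_i(\cdot,u)+M_i)^{-1}(0)$ is well defined. For $w\in X$, the vector $S_i(P_i(w),u)-S_i(P_i(w),w)$ belongs to $(S_i(\cdot,u)+M_i)(P_i(w))$. Therefore

$$\|P_i(u)-P_i(w)\|\le\frac\kappa\mu\|u-w\|. \tag{3.5}$$

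Consequently, $(u^i)_i\mapsto\prod_iU_i(P_{i'}(u^{i'}))$ is a contraction of $X^N$ with nonempty closed values. It has a fixed point $(u^i)_i$ by Lemma 2.3. Together with $a^i=P_i(u^i)$, this solves (3.1). □

Next we show that Algorithm 3.2 converges in a range of $\varepsilon$ of the same order. Its underlying contraction gains only about $\gamma^2$ per step, while the kernel produces relative errors of order $\gamma$. Averaging allows these errors to be absorbed.

**Theorem 3.4.** *Consider a system of type $(\varepsilon,\gamma,\kappa)$ with*

$$\varepsilon\le10^{-6}\gamma(\gamma+n(X)),\qquad\kappa\le10^{-4}\gamma^2. \tag{3.6}$$

*Take $\sigma_k=1/2$ and $\lambda_i=\gamma(r_i+t_i)/(4cl_i)$, with $c$ as defined after (2.4). Then every sequence generated by Algorithm 3.2 converges strongly to a solution of (3.1), with error $O(2^{-k/\ell})$, where $\ell=\lceil64/\gamma^2\rceil$.*

*Proof.* Considering the cases $\gamma\ge n(X)$ and $\gamma<n(X)$ in (2.4), we obtain $\omega=\omega_X(\varepsilon)\le\gamma/500$. So (3.3) holds, and $\mu\ge\gamma/2$ in (3.4). Put $\tau=\gamma/4$. If $\|D\|\le1$ and $\inf V(D)\ge2\tau$, then (2.1) gives

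$$\|I-\tau D\|\le e^{-2\tau^2}+\tau^2/2\le1-\tau^2.$$

By Lemmas 2.5 and 2.6, for each $w\in X^N$ the mapping

$$T_w(a)=\Big((I+\tau M_i)^{-1}\big(a^i-\tau S_i(a^i,w^i)\big)\Big)_i$$

is a $(1-\tau^2)$-contraction of $X^N$. Its fixed point is $P(w)=(P_i(w^i))_i$.

Write the algorithm as $a_{k+1}=\frac12(a_k+y_k)$, and put $d_k=\|y_k-a_k\|$. By (A3), $\|u_{k+1}-u_k\|\le d_k$. With $G_i=I-ch_i$, the resolvent step says that

$$a_k^i-\tau S_i(a_k^i,u_k^i)+G_iy_k^i-G_ia_k^i\in y_k^i+\tau M_iy_k^i.$$

Hence, for every $w$,

$$\|y_k-T_wa_k\|\le\omega d_k+\tau\kappa\|u_k-w\|. \tag{3.7}$$

Consider the first $\ell$ steps. Put $T=T_{u_0}$ and $\xi_{k+1}=y_k-Ta_k$ for $0\le k<\ell$, and set

$$R=\|a_0-P(u_0)\|,\qquad\Sigma=\sum_{k<\ell}d_k,\qquad Z=\sum_{k=1}^\ell\|\xi_k\|.$$

Since $\sqrt\ell\le9/\gamma$, we get from (3.6) and (3.7) that

$$Z\le(\omega+\ell\tau\kappa)\Sigma\le\frac{\Sigma}{25\sqrt\ell}. \tag{3.8}$$

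Apply Lemma 2.4 to $a_0,\dots,a_\ell$, continued with zero errors. As $\sum_{k<\ell}b_k\le4\sqrt\ell$, summing (2.2) gives

$$\Sigma\le Z+\sum_{k<\ell}\|a_k-Ta_k\|\le4\sqrt\ell\Big(2R+\frac32Z\Big)+3Z\le\sqrt\ell\,(8R+9Z). \tag{3.9}$$

From (3.8) and (3.9) we obtain $Z\le R/2$ and $\Sigma\le13\sqrt\ell\,R$. The contraction property of $T$ and (3.5) now yield

$$\|a_\ell-P(u_\ell)\|\le\Big(1-\frac{\tau^2}2\Big)^\ell R+\frac Z2+\frac{2\kappa}\gamma\Sigma\le\Big(e^{-2}+\frac14+\frac{234}{10^4}\Big)R\le\frac R2.$$

The same argument applies to each later block of $\ell$ steps. Thus $\|a_{j\ell}-P(u_{j\ell})\|\le2^{-j}R$, and the sum of the $d_k$ over the block starting at $j\ell$ is at most $13\sqrt\ell\,2^{-j}R$. Therefore $a_k\to a$ and $u_k\to u$ at the stated rate, with $a=P(u)$. Finally, (A3) gives $u^i\in U_i(a^{i'})$. □

We now turn to the examples. The following lemma converts a nonaccretive product into a system without solutions.

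**Lemma 3.5.** *Let $h,K\in\mathcal L(X)$, with $h$ invertible, satisfy*

$$\|h\|,\|h^{-1}\|\le\rho,\qquad\inf V(h)\ge\delta>0,\qquad\inf V(K)\ge g>0,\qquad\inf V(Kh)<0.$$

*Suppose that $0<\gamma<g/(\|K\|\rho^4)$ and $1-\delta/\rho<\varepsilon<1$. Then, for every $N$ and every $\kappa>0$, there is a system of type $(\varepsilon,\gamma,\kappa)$ with single-valued continuous affine data and no solution. In particular, $E_X(\gamma)\le1-\delta/\rho$.*

*Proof.* Put $S=Kh$ and choose a unit vector $x_0$ with $\langle Sx_0,x_0^*\rangle<0$. By smoothness, there is $t>0$ such that $t\|S\|<1$ and $w=x_0+tSx_0$ has norm at most one. For every $i$, define

$$H_i(x,y)=x+y,\quad A_i=h,\quad B_i=0,\quad S_i(x,u)=Sx,\quad U_i(x)=\{0\},$$

$$M_i(x)=t^{-1}\big(x-\langle x,x_0^*\rangle w+w\big).$$

The mapping $x\mapsto\langle x,x_0^*\rangle w$ is nonexpansive, so $M_i$ is accretive. Each $h+\lambda M_i$ is Lipschitz and strongly accretive, hence onto by Lemma 2.5. Moreover,

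$$\langle Sx,J_q(hx)\rangle\ge g\|hx\|^q\ge g\rho^{-q}\|x\|^q.$$

Thus (A1)–(A6) hold with $\alpha_i=\delta$, $r_i=\rho$, $l_i=\|K\|\rho$, $s_i=g\rho^{-q}$, $m_i=\kappa l_i$, and any small $\beta_i,t_i>0$. Since $\rho\ge1$ and $q\le2$, (3.2) holds when $\beta_i,t_i$ are small enough. However,

$$t(Sx+M_ix)=(I+tS)\big(x-\langle x,x_0^*\rangle x_0+x_0\big).$$

The operator $I+tS$ is invertible, and $x_0^*$ takes the value one on the vector in the last parentheses. So $Sx+M_ix\ne0$ for every $x$. □

**Theorem 3.6.** *Let $X$ be a real $q$-uniformly smooth Banach space with $\dim X\ge2$, let $n=n(X)$, and let $0<\gamma<1$.*

(i) *There is an absolute constant $C$ such that*

$$\max\Big\{\frac{\gamma^2}2,\ \frac{2n\gamma}{1+n\gamma}\Big\}\le E_X(\gamma)\le C\gamma(\gamma+n). \tag{3.10}$$

(ii) *For each $0<\eta\le1/24$ there is $\nu_\eta>0$, depending only on $\eta$, such that $\gamma,n<\nu_\eta$ implies*

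$$E_X(\gamma)\le(1-12\eta)^{-2}\Big(\frac{\gamma^2}2+2n\gamma\Big). \tag{3.11}$$

(iii) *If $n=0$, then $E_X(\gamma)\le1-\sqrt{1-\gamma^2}$. Equality holds if $X$ is a Hilbert space.*

*Proof.* The inequality $\omega_X(\varepsilon)<\gamma$ holds exactly when $\varepsilon$ is smaller than the left side of (3.10). So the lower bound follows from Theorem 3.3. The upper bounds use three constructions.

*Step 1: small numerical index.* Fix $\eta$. Arguing by contradiction from Lemma 2.9(iii) with $F(z)=z^2$, we find $\nu_\eta\in(0,\eta^2]$, independent of the space, such that

$$\|W\|=1,\quad v(W)<\nu_\eta\quad\Longrightarrow\quad\inf V(W^2)\le-1+\eta.$$

Let $\gamma,n<\nu_\eta$, and choose $W$ with $\|W\|=1$ and $\nu=v(W)<\nu_\eta$. Put

$$\tau=\frac\gamma{1-12\eta},\qquad g=(1-7\eta)\tau,\qquad b=-\inf V(W+\eta W^2),$$

$$h=e^{\tau W},\qquad K=W+\eta W^2+(b+g)I,\qquad\rho=e^{\tau\nu}.$$

Then $\tau\le2\eta^2$ and $\eta-2\eta^2\le b\le\eta+\eta^2$. Hence $0<b+g\le3\eta$, $\|K\|\le1+4\eta$, and $\inf V(K)=g$. By (2.1),

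$$\|h^{\pm1}\|\le\rho,\qquad\|h-I-\tau W\|\le\rho\tau^2/2. \tag{3.12}$$

Choose a unit vector $x$ such that $\psi(T)=\langle Tx,x^*\rangle$ satisfies $\psi(K)<g+\eta\tau$. The term $\eta W^2$ in $K$ forces $\psi(W^2)$ to be close to $-1$. Indeed,

$$\eta\psi(W^2)<-b+\nu+\eta\tau\le-\eta+4\eta^2.$$

It follows that

$$\psi(KW)=\psi(W^2)+\eta\psi(W^3)+(b+g)\psi(W)<-1+5\eta+3\eta^3.$$

Since $\|K\|\rho\le2$, (3.12) gives

$$\psi(Kh)\le\psi(K)+\tau\psi(KW)+\tau^2<\tau(-\eta+3\eta^3+\tau)<0.$$

By (3.12) again, $\inf V(h)\ge\delta:=1-\tau\nu-\rho\tau^2/2>0$. Also,

$$\frac g{\|K\|\rho^4}\ge\tau(1-7\eta)(1-4\eta)(1-4\tau\nu)>\tau(1-12\eta)=\gamma.$$

Lemma 3.5 now yields

$$E_X(\gamma)\le1-(1-\tau\nu)e^{-\tau\nu}+\frac{\tau^2}2\le2\tau\nu+\frac{\tau^2}2.$$

Choosing $W$ with $\nu$ arbitrarily close to $n$ proves (ii).

*Step 2: an arbitrary space.* We claim that

$$E_X(\gamma)\le1536\,\gamma. \tag{3.13}$$

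Since $E_X(\gamma)\le1$, we may assume that $\gamma\le1/1536$. Put $g=3\gamma$ and $\tau=32g\le1/16$. As $\dim X\ge2$, there are a unit vector $z$ and a norm-one functional $f$ with $\langle z,f\rangle=0$. Let $Wx=\langle x,f\rangle z$ and $b=-\inf V(W)\le1$. Since $W^2=0$,

$$3\le\|I-4W\|=\|e^{-4W}\|\le e^{4b},$$

so $b>1/4$. Choose a unit vector $x_0$ with $\langle Wx_0,x_0^*\rangle<\min\{-b+g,-1/4\}$. Then $|\langle z,x_0^*\rangle|>1/4$. Replacing $x_0$ by $-x_0$ if necessary, we may assume that $\langle z,x_0^*\rangle<-1/4$. Define

$$K=W+(b+g)I,\qquad hx=x+\tau\langle x,x_0^*\rangle z.$$

Then $\inf V(K)=g$ and $Kz=(b+g)z$, so

$$\langle Khx_0,x_0^*\rangle=\langle Kx_0,x_0^*\rangle+\tau(b+g)\langle z,x_0^*\rangle<2g-\frac\tau{16}=0.$$

We may take $\delta=1-\tau$ and $\rho=(1-\tau)^{-1}$ in Lemma 3.5. Since $\|K\|\rho^4\le(2+g)(16/15)^4<3$, that lemma gives $E_X(\gamma)\le2\tau=192\gamma$. This proves (3.13).

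Now fix $\eta=1/24$. If $\gamma,n<\nu_\eta$, then (3.11) gives $E_X(\gamma)\le8\gamma(\gamma+n)$. Otherwise $\gamma+n\ge\nu_\eta$, and (3.13) gives $E_X(\gamma)\le1536\nu_\eta^{-1}\gamma(\gamma+n)$. This completes the proof of (i).

*Step 3: numerical index zero.* Choose $W_k\in\mathcal L(X)$ with $\|W_k\|=1$ and $v(W_k)\to0$. Fix $\arcsin\gamma<\theta<\phi<\pi/2$, and put

$$K_k=(\sin\theta)I+(\cos\theta)W_k,\qquad h^{(k)}=e^{\phi W_k},\qquad\rho_k=e^{\phi v(W_k)}.$$

Then $\rho_k\to1$ and $\inf V(K_k)\to\sin\theta>\gamma$. By Lemma 2.9, we have $\limsup\|K_k\|\le1$, $\liminf(\inf V(h^{(k)}))\ge\cos\phi$, and

$$\limsup\big(\inf V(K_kh^{(k)})\big)\le\operatorname{Re}\big((\sin\theta+\mathrm i\cos\theta)e^{\mathrm i\phi}\big)=\sin(\theta-\phi)<0.$$

Applying Lemma 3.5 for large $k$ and passing to the limit gives $E_X(\gamma)\le1-\cos\phi$. Letting $\theta$ and $\phi$ decrease to $\arcsin\gamma$ proves the inequality in (iii).

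A real Hilbert space of dimension at least two has a nonzero skew-adjoint operator, so $n=0$. Expanding the square shows that Lemma 2.8 holds there with $c=1-\varepsilon$ and with $\sqrt{1-(1-\varepsilon)^2}$ in place of $\omega_X(\varepsilon)$. The proof of Theorem 3.3 then gives the reverse inequality. □

The left side of (3.10) is at least $\max\{\gamma^2/2,n\gamma\}\ge\gamma(\gamma+n)/3$, which gives (1.3). Comparing (3.10) with (3.11) identifies the leading constants.

**Corollary 3.7.** *Let $X$ and $\gamma$ vary so that $\gamma+n(X)\to0$. If $n(X)/\gamma\to0$, then $E_X(\gamma)\sim\gamma^2/2$. If $\gamma/n(X)\to0$, then $E_X(\gamma)\sim2n(X)\gamma$.*

For Lebesgue spaces, Theorem 3.6 takes the following form.

**Corollary 3.8.** *Let $X$ be a real $L_p$ space of dimension at least two, with $1<p<\infty$ and $q=\min\{p,2\}$. Then, with constants independent of $p$, $\gamma\in(0,1)$, and the measure,*

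$$E_X(\gamma)\asymp\gamma\big(\gamma+\min\{1,|p-2|\}\big). \tag{3.14}$$

*Proof.* Put $\Lambda_p=\max_{0\le t\le1}|t^{p-1}-t|/(1+t^p)$. By [12], $\Lambda_p/(12e)\le n(X)\le\Lambda_p$. For $p\ge2$, the inequality $1-t^{p-2}\le(p-2)\log(1/t)$ and the choice $t=1/2$ give

$$\tfrac15\min\{1,p-2\}\le\Lambda_p\le\min\{1,p-2\}.$$

For $p<2$, let $p'=p/(p-1)$. The substitution $s=t^{p-1}$ gives $\Lambda_p=\Lambda_{p'}$, and $2-p\le\min\{1,p'-2\}\le2(2-p)$. Now apply (1.3). □

**Remark 3.9.** No condition involving the space only through $q$ and $c_q$ can have the right order in every space. For $p>2$, the real spaces $L_p[0,1]$ and $L_p[0,1]\oplus_2\ell_2^2$ have the same best constant $c_2$, since Xu's inequality adds over $\ell_2$-sums. The first has threshold of order $\gamma$. The second has numerical index zero, as a skew-adjoint operator on the plane shows, so its threshold is $\gamma^2/2+O(\gamma^4)$.

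**Remark 3.10.** By (3.10), the range of $\varepsilon$ in Theorem 3.4 is optimal up to an absolute factor, since beyond it there may be no solution to approximate. We do not claim that the coupling bound in (3.6) is optimal. The constant $C$ comes from a compactness argument and is not explicit. For non-Hilbert spaces with $n(X)=0$, we have not closed the fourth-order gap between $\gamma^2/2$ and $1-\sqrt{1-\gamma^2}$.
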